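# Predictive Synthesis of Control Barrier Functions: A Short Proof and Its Tacit Premises

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the main theorem of Wiltz and Dimarogonas on the predictive synthesis of Control Barrier Functions (CBFs). The theorem concerns a finite-horizon max-min problem with a small linear time penalty, whose trajectories must visit a subset of a control invariant set with a safety margin. It states that the value function, if locally Lipschitz, is a CBF in the Dini sense. Our proof stops trajectories at that visit and obtains the extended class $\mathcal K_e$ function as a single exponential. We make explicit two premises that the original leaves tacit. First, the maximum is attained by a trajectory with an admissible initial velocity, as is the case for any piecewise continuous maximizing input. Second, the zero superlevel set is compact; for the barrier inequality alone, a uniform Lipschitz constant and the original velocity bound on this set suffice. Examples show that neither premise can be omitted.

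## I. Introduction

A CBF expresses the ability of a system to respect a state constraint through one pointwise inequality. For a system $\dot x=f(x,u)$ and a constraint $h(x)\ge0$, the synthesis problem asks for a function whose zero superlevel set satisfies the constraint, and whose rate of change can be bounded from below by a suitable input.

Wiltz and Dimarogonas [1] propose the best achievable value $H_T$ of $\min_{t\in[0,T]}\{h(\boldsymbol x(t))-\gamma t\}$ among trajectories that visit a known set $\mathcal F$. Here $\mathcal F$ lies in a control invariant set on which $h\ge\delta>0$. Their main result [1, Theorem 6] asserts that $H_T$ is a CBF if $0<\gamma<\delta/T$, subject to reachability, boundedness and Lipschitz conditions. We revisit its proof.

### A. Related Work

The only proof of this theorem known to us is the one in [1]. It builds on the case $\gamma=0$ treated by Wiltz, Tan and Dimarogonas [2, Theorem 3]. Both proofs prolong an optimal trajectory beyond the horizon, show that its value is unchanged, and then shift the horizon. From these works we keep the continuation inside the invariant set, the distinction between small and large values of $H_T$, and the classical passage from a trajectory to its tangent. Testing a value function with the tail of an optimal trajectory is standard in dynamic programming and predictive control [3].

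Ending a trajectory at a target set is the viewpoint of reach-avoid analysis [4]. It has been applied to barrier functions in [5] and [6]. In particular, [6] uses an invariant target to turn an infinite-horizon safety problem into a finite-horizon reach-avoid problem. The barrier functions in these works depend on the remaining time, as does the finite-horizon discounted value function of [7]. We borrow the reach-avoid viewpoint, but none of these results is needed in our proof.

### B. Contributions

- We prove [1, Theorem 6] from one elementary lower bound on $H_T$. The proof needs no enlarged horizon, no comparison of minima over different intervals, and no piecewise construction of the function $\alpha$.
- We state the tacit premises of the theorem: a maximizer with an admissible initial velocity, which the original proof uses, and a compact zero superlevel set, which the definition of a CBF demands. Without either, the printed statement is false.
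- Under the same premises, monotonicity of the superlevel sets in the horizon and a barrier inequality for time-varying constraints follow in a few lines.

### C. Outline

Sections II and III fix the setting. Section IV contains the complete proof. Section V derives the two consequences, Section VI shows that the tacit premises are needed, and Section VII concludes.

### D. Notation

Calligraphic letters denote sets, boldface letters denote trajectories, and $\|\cdot\|$ is the Euclidean norm. An extended class $\mathcal K_e$ function is a continuous, strictly increasing map $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

## II. Preliminaries

Let
$$
\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m, \tag{1}
$$
and let $\mathcal H:=\{x\mid h(x)\ge0\}$, where $f$ and $h$ are Lipschitz continuous.

Inputs are taken from a fixed class of measurable functions that is closed under time shifts and concatenation. One such class consists of the almost everywhere (a.e.) continuous inputs admitted in [1]. Another consists of the *piecewise continuous* inputs, which are continuous on each interval $[t_i,t_{i+1})$ of a locally finite partition. A *trajectory* is a solution of (1) for an input in the chosen class, and forward completeness is assumed as in [1]. A set is *forward control invariant* if from each of its points some trajectory remains in it for all $t\ge0$.

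We call $b$ *locally Lipschitz on* $\mathcal D\subseteq\mathbb R^n$ if it is finite and Lipschitz on an $\mathbb R^n$-neighborhood of each point of $\mathcal D$. This gives a meaning, for every $x\in\mathcal D$, to the Dini derivative
$$
db(x;v):=\liminf_{\sigma\downarrow0}\frac{b(x+\sigma v)-b(x)}{\sigma}.
$$

**Definition 1** (CBF in the Dini sense [1])**.** Let $b$ be locally Lipschitz on $\mathcal D$, and let $\{x\mid b(x)\ge0\}$ be a compact subset of $\mathcal D$. Then $b$ is a *CBF in the Dini sense* on $\mathcal D$ if, for some extended class $\mathcal K_e$ function $\alpha$,
$$
\sup_{u\in\mathcal U}db(x;f(x,u))\ge-\alpha(b(x))\qquad\text{for all }x\in\mathcal D. \tag{2}
$$

## III. Problem Setting

Fix a domain $\mathcal D\supseteq\mathcal H$, a horizon $T>0$ and a rate $\gamma>0$.

### A. Assumption on the Invariant Set

**Assumption 1.** The set $\mathcal F$ is contained in a forward control invariant set $\mathcal V$ on which $h\ge\delta$, where $\delta>0$.

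This is [1, Assumption 1]. The set $\mathcal F$ itself need not be invariant.

### B. Assumption on the Optimal Control Problem

Call a trajectory *feasible* if $\boldsymbol x(\vartheta)\in\mathcal F$ for some $\vartheta\in[0,T]$. With $\sup\emptyset=-\infty$, define
$$
H_T(x_0):=\sup_{\substack{\boldsymbol x\text{ feasible}\\ \boldsymbol x(0)=x_0}}\ \min_{t\in[0,T]}\{h(\boldsymbol x(t))-\gamma t\}. \tag{3}
$$
Taking $t=0$ gives $H_T\le h$. Hence $\mathcal C:=\{x\mid H_T(x)\ge0\}$ satisfies $\mathcal C\subseteq\mathcal H\subseteq\mathcal D$.

**Assumption 2.** For each $x_0\in\mathcal D$, the supremum in (3) is attained by a trajectory with an admissible initial velocity, that is,
$$
\boldsymbol x(\sigma)=x_0+\sigma f(x_0,u_0)+o(\sigma)\quad\text{as }\sigma\downarrow0,\qquad\text{for some }u_0\in\mathcal U. \tag{4}
$$

If the maximizing input is right-continuous at $0$, then so is $t\mapsto f(\boldsymbol x(t),\boldsymbol u(t))$, and integration gives (4). For piecewise continuous inputs, Assumption 2 therefore says only that (3) is a maximum, which is how [1] defines $H_T$.

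The original proof uses all of Assumption 2: it selects a maximizer and invokes (4) with remainder $O(\sigma^2)$, see [1, (18)]. The controllability assumption and the lower bound on $T$ in [1] serve to make (3) feasible on $\mathcal D$, so we need not list them separately.

### C. Objective

We want to establish (2) for $b=H_T$ on all of $\mathcal D$. Compactness of $\mathcal C$ is a precondition in Definition 1. It is not proved in [1] and does not follow from the other premises (Example 2). What the argument in [1, (23)–(24)] uses is one Lipschitz constant $L$ for $H_T$ near all points under consideration. We cover both the compact case and the noncompact case with such a constant on $\mathcal C$.

## IV. The CBF Property of $H_T$

Let $\gamma<\delta/T$ and set
$$
c:=\delta-\gamma T>0.
$$

### A. Stopping at $\mathcal F$

A trajectory has value at least $r$ in (3) exactly when $h(\boldsymbol x(t))$ stays on or above the line $r+\gamma t$. For $r\le c$, this needs to be checked only until $\mathcal F$ is reached.

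**Proposition 1.** *Let Assumption 1 hold and let $r\le c$. Suppose that a trajectory $\boldsymbol y$ satisfies $\boldsymbol y(\theta)\in\mathcal F$ for some $\theta\in[0,T]$, and*
$$
h(\boldsymbol y(t))\ge r+\gamma t\qquad\text{for }0\le t<\theta.
$$
*Then $H_T(\boldsymbol y(0))\ge r$. In particular, $H_T\ge c$ on $\mathcal F$.*

*Proof.* Follow $\boldsymbol y$ until time $\theta$ and stay in $\mathcal V$ afterwards. This trajectory is feasible, and on $[\theta,T]$ it satisfies $h\ge\delta=c+\gamma T\ge r+\gamma t$. Its value is thus at least $r$. For the last claim, take $\theta=0$ and $r=c$. ∎

### B. Main Result

**Theorem 2** ([1, Theorem 6] with its premises made explicit)**.** *Let Assumptions 1 and 2 hold, let $0<\gamma<\delta/T$, and let $H_T$ be locally Lipschitz on $\mathcal D$. Let $M>0$ be such that each $x\in\mathcal C$ admits a $u\in\mathcal U$ with $\|f(x,u)\|\le M$. If $\mathcal C$ is compact, then $H_T$ is a CBF in the Dini sense on $\mathcal D$.*

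*More generally, whether or not $\mathcal C$ is compact, suppose that $H_T$ is $L$-Lipschitz near every point of $\mathcal C$ for one $L>0$. Then $H_T$ satisfies (2) with*
$$
\alpha(\zeta):=\gamma\,(e^{k\zeta}-1),\qquad k:=\frac1c\ln\Big(1+\frac{LM}{\gamma}\Big). \tag{5}
$$

*Proof.* If $\mathcal C$ is compact, a finite cover provides $L$, so it suffices to prove the second claim. The function $\alpha$ is of extended class $\mathcal K_e$, with $\alpha>-\gamma$ and $\alpha(c)=LM$. Fix $x_0\in\mathcal D$ and let $r:=H_T(x_0)$.

*Step 1: $r<c$.* Take the maximizer $\boldsymbol x$ of Assumption 2 and a time $\vartheta\le T$ with $\boldsymbol x(\vartheta)\in\mathcal F$. Since $H_T\ge c$ on $\mathcal F$, we have $\vartheta>0$. Let $\sigma>0$ be so small that $\sigma\le\vartheta$ and $r+\gamma\sigma\le c$. The tail $\boldsymbol x(\sigma+\cdot)$ is in $\mathcal F$ at time $\vartheta-\sigma$. Since $\boldsymbol x$ has value $r$, the tail satisfies $h(\boldsymbol x(\sigma+t))\ge(r+\gamma\sigma)+\gamma t$ until then. Proposition 1 gives
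$$
H_T(\boldsymbol x(\sigma))\ge r+\gamma\sigma. \tag{6}
$$
By (4) and the Lipschitz continuity of $H_T$ near $x_0$, replacing $\boldsymbol x(\sigma)$ by $x_0+\sigma f(x_0,u_0)$ changes the left-hand side by $o(\sigma)$. Hence
$$
dH_T(x_0;f(x_0,u_0))\ge\gamma>-\alpha(r).
$$

*Step 2: $r\ge c$.* Then $x_0\in\mathcal C$, so some $u\in\mathcal U$ has $\|f(x_0,u)\|\le M$. The Lipschitz bound gives
$$
dH_T(x_0;f(x_0,u))\ge-LM=-\alpha(c)\ge-\alpha(r).\qquad∎
$$

The mechanism is that discarding the first $\sigma$ time units raises the intercept of the line $r+\gamma t$ by $\gamma\sigma$. Because the trajectory is stopped at $\mathcal F$, its tail is simply a shorter trajectory of the same kind.

*Remark 1.* Stopping at $\mathcal F$ replaces the auxiliary margin $\varepsilon$, the horizon $(1+\varepsilon)T$ and the comparisons of minima in [1, (11)–(17)]. It also shows that the tail still visits $\mathcal F$, which [1, (16)] needs but does not verify. The trajectory estimates [1, (22)–(24)] are unnecessary because the Dini derivative is taken along a straight line. Finally, (5) replaces the gluing of a sigmoid to a class $\mathcal K$ function.

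## V. Properties of $H_T$

The same tools give short proofs of two properties studied in [1, Section V].

### A. Dependence on the Horizon

**Proposition 3.** *Let $T_1\le T_2$ and $0<\gamma<\delta/T_2$. Let Assumption 1 hold, and let Assumption 2 hold for $T_1$. If $x_0\in\mathcal D$, $r\le0$ and $H_{T_1}(x_0)\ge r$, then $H_{T_2}(x_0)\ge r$.*

*Proof.* Apply Proposition 1 with horizon $T_2$ to a maximizer for $T_1$. ∎

### B. Time-Varying Constraints

Time-varying shifts are handled in [1] by citing [8], for differentiable $H_T$; see also [9] for nonsmooth shiftable CBFs. For the function (5), a direct computation suffices.

**Proposition 4.** *In the setting of Theorem 2, let $\alpha$ be given by (5), and let $\boldsymbol\lambda:\mathbb R_{\ge0}\to[0,\Lambda]$ be differentiable with $\dot{\boldsymbol\lambda}\ge\alpha(-\boldsymbol\lambda)$. Then, for all $t\ge0$ and $x\in\mathcal D$,*
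$$
\sup_{u\in\mathcal U}dH_T(x;f(x,u))+\dot{\boldsymbol\lambda}(t)\ge-\beta\big(H_T(x)+\boldsymbol\lambda(t)\big),
$$
*where $\beta:=\max\{\alpha,e^{-k\Lambda}\alpha\}$ is of extended class $\mathcal K_e$.*

*Proof.* Write $\lambda=\boldsymbol\lambda(t)$. By Theorem 2, the left-hand side is at least
$$
-\alpha(H_T(x))+\alpha(-\lambda)=-e^{-k\lambda}\alpha(H_T(x)+\lambda).
$$
The claim follows from $e^{-k\Lambda}\le e^{-k\lambda}\le1$. ∎

## VI. Examples

Both examples satisfy the controllability, horizon, boundedness and Lipschitz conditions printed in [1, Theorem 6].

### A. Assumption 2 Cannot Be Omitted

**Example 1.** Consider $\dot x=u$ in $\mathbb R^2$ with $\mathcal U=\{0,\pm e_1,\pm e_2\}$, where $e_1,e_2$ are the unit vectors. Let
$$
h(x)=1-\|x\|_\infty,\quad \mathcal F=\mathcal V=\{0\},\quad \mathcal D=\{x\mid\|x\|_\infty<2\},
$$
and let $\delta=1$, $T=4$, $\gamma=1/5$. The minimal time from $x_0\in\mathcal D$ to $\mathcal F$ is $\|x_0\|_1<T$. We claim that, for a.e. continuous inputs, the maximum in (3) exists and
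$$
H_T=\min\{h,1/5\}\quad\text{on }\mathcal D. \tag{7}
$$

The upper bound follows by taking $t=0$ and $t=T$ in (3). For the lower bound, we may assume by symmetry that $x_0=(a',a)$ with $a'\ge a\ge0$. Apply $-e_1$ until $(a,a)$ is reached; meanwhile $h$ grows at unit rate.

If $a>0$, let $s$ be the time elapsed from that moment and put $s_j:=2^{-j}a$ for $j\ge0$. Apply $-e_1$ on the first half of each interval $[s_j,2s_j)$ and $-e_2$ on the second half. Throughout this interval,
$$
\|x\|_\infty\le a-s_j/2\le a-s/4.
$$
The origin is reached at $s=2a$, after which we apply $u=0$.

This input has countably many discontinuities. In the original time variable, $h(\boldsymbol x(t))\ge h(x_0)+t/4$ until arrival, and $h(\boldsymbol x(t))-\gamma t\ge1/5$ from then until $T$. This proves the claim.

By (7), $H_T$ is Lipschitz on $\mathcal D$ and $\mathcal C$ is compact. Now take $x_0=(3/2,3/2)$, where $H_T(x_0)=-1/2$. Each $u\in\mathcal U$ leaves at least one coordinate unchanged. For every extended class $\mathcal K_e$ function $\alpha$, therefore,
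$$
\sup_{u\in\mathcal U}dH_T(x_0;u)\le0<-\alpha(-1/2).
$$
Thus (2) can fail when maximizers exist but violate (4).

If only piecewise continuous inputs are admitted, (7) remains valid. Indeed, replacing the steps on $[0,s_j)$ by a single pair of steps loses at most $s_j$ in value. Hence (2) fails again. As (4) is now automatic, Theorem 2 shows that the supremum is not always attained. So attainment, asserted in [1, Proposition 5], does not follow from feasibility either.

*Remark 2.* The obstruction is the familiar chattering effect, which also motivates relaxed controls for nonsmooth Lyapunov functions [10]. If maximizing inputs exist and are bounded, it occurs only where $H_T$ is not differentiable. To see this, note that (6) did not use (4). If $H_T$ has gradient $p$ at $x_0$, then (6) gives
$$
\gamma\sigma\le\int_0^\sigma p^\top f(x_0,\boldsymbol u(t))\,dt+o(\sigma)\le\sigma\sup_{u\in\mathcal U}p^\top f(x_0,u)+o(\sigma).
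$$
Hence $\sup_{u\in\mathcal U}dH_T(x_0;f(x_0,u))\ge\gamma$, which is all that Step 1 requires.

### B. Compactness Is Not Automatic

**Example 2.** Consider $\dot x=u\in[-1,1]$ with $h(x)=x$, $\mathcal F=\mathcal V=[1,\infty)$ and $\mathcal D=(-1,\infty)$. Let $\delta=1$, $T=2$ and $\gamma=1/4$. The input $u\equiv1$ attains the upper bound $H_T\le h$ on $\mathcal D$, so $\mathcal C=[0,\infty)$. The compactness requirement of Definition 1 fails, while the second part of Theorem 2 still gives (2).

## VII. Conclusion

Up to the level $\delta-\gamma T$, a lower bound on $H_T$ is certified by a trajectory that ends in $\mathcal F$, and the tails of that trajectory certify growth at rate $\gamma$. Above this level, a Lipschitz estimate suffices. These two facts prove the theorem of [1] under its stated and tacit premises. The variants in [1] with a relaxed bound on $\gamma$ or a state-dependent penalty are not treated here.
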